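# An unentangled quantum memory can simplify input-output processes exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum machine can reproduce an input-output process with less memory than a classical one. Must it use entanglement to do so? We show that it need not, even for an exponential saving, if its states are mixed. We construct finite-state processes, with input symbols of $O(n2^n)$ bits, that are generated exactly with $O(n^2)$ qubits of memory. Every classical model, even a hidden-state model with error $1/5$, has memory entropy $2^{\Omega(n)}$. Given the past, the quantum memory is diagonal in a product basis between time-steps, and the machine is fully separable at every instant within them. This machine discards ancillas, which we trace out, and we do not bound its number of gates. A second machine uses one gate per step and stays separable together with everything it has discarded. Simulating its $n$ qubits for $T$ steps takes a classical memory of $(1+o(1))(2^n-1)\log_2T$ bits as $T\to\infty$, the largest cost that any $n$-qubit machine can have. All bounds are unconditional.

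---

A system that responds to its surroundings must carry some record of its past. Computational mechanics treats the size of this record as a measure of complexity, and identifies the $\varepsilon$-transducer as the simplest classical predictive model of an input-output process [1]. Extending a result for processes without input [2], Thompson, Garner, Vedral and Gu showed that quantum models can be simpler still [3]. The advantage is now known to be unbounded in several settings [4–6].

What physical resource provides it? Thompson *et al.* observed that their machines become highly entangled while they operate. They asked whether entanglement at some stage is essential, and whether the size of the advantage is governed by coherence or discord. Part of the advantage needs no entanglement in storage, since a single qubit can replace a growing number of bits [7]. Over $T$ steps, however, it replaces only $O(\log T)$ of them. The algorithms that reduce memory from polynomial to polylogarithmic in the input length store entangled states of many qubits [8–11].

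The analogous question about running time was posed by Jozsa and Linden [12]. They proved that pure-state computation needs entanglement for an exponential speed-up, and left mixed states open. Separable algorithms were later found to give a small gain in reliability [13], and a gain over classical algorithms that may not err [14]. The one-clean-qubit case is still under study [15, 16]. One clean qubit does give an exponential saving in communication [17], but there the states are not required to be separable. Circuits whose states stay diagonal in a product basis can, under further conditions, be simulated efficiently [18, 19]. We know of no earlier proof that separable states can reduce memory from polynomial to polylogarithmic in the input length.

Here we give such a proof. Our first machine holds a memory that is classical at every time-step, but in a basis that the machine does not know. Our second is separable as a closed system, and over long times is as hard to simulate as any quantum machine of its size.

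## Framework

We follow Refs. [1, 3]. At each time-step a system receives an input $x$ and emits an output $y$, both from finite alphabets. An input-output process specifies the distribution of future outputs for each past $\overleftarrow z$ of inputs and outputs and each sequence of future inputs. Only memory carried between time-steps is charged, and the current input may be read freely. Logarithms are base 2, and *error* means total variation distance.

**Classical Models.** A classical model has a countable set of memory states and transition probabilities $P_t(y,w'|x,w)$, which may depend on time. Its state need not be a function of the past. Our lower bounds therefore cover hidden Markov models as well as the $\varepsilon$-transducer. We write $C_X$ for the entropy of the $\varepsilon$-transducer's state under a stationary input process $X$.

**Quantum Models.** A quantum model applies to its memory an instrument chosen by $x$, with outcome $y$. Each past $\overleftarrow z$ determines a memory state $\rho_{\overleftarrow z}$, which may be mixed. We write $Q_X$ for the von Neumann entropy of the average memory state.

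**Unentangled Machines.** A state is *separable* if it is a mixture of products of single-qubit states. It is *concordant* if it is diagonal in a product of single-qubit bases [18]. A concordant state has neither entanglement nor discord between any of its parts.

To ask about entanglement during a time-step, we must say how the instrument is carried out. A *machine* runs a finite circuit, selected by the input, on bits and qubits. It may toss biased coins, compute on bits, add a qubit in state $|0\rangle$, measure a qubit, discard a bit or qubit, and evolve one or two qubits under a Hamiltonian. Its operations may depend on the bits it holds.

**Definition.** A machine is *unentangled* if the qubits it holds are in a separable state at every instant, including partway through a gate. This must hold conditioned on any past, any current input and any value of the bits it holds. Discarded systems are traced out.

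## Results

**Theorem 1.** *For each $n\ge2$ there is a stationary input-output process with finitely many causal states and input symbols of $O(n2^n)$ bits. It has an exact quantum model on $n^2+2n+2$ qubits with the following properties.*

1. *Concordance: The memory state $\rho_{\overleftarrow z}$ is concordant for every past.*
2. *No entanglement: The model is implemented exactly by an unentangled machine.*
3. *Exponential advantage: There is a stationary input process $X$, made of independent three-step blocks, such that the following holds. If a classical model reproduces the joint distribution of a block's inputs and outputs with error at most $1/5$, then its memory states $M_1,M_2$ after the first two steps obey*
$$H(M_1)+H(M_2)\ \ge\ \tfrac1{60}(4/3)^{n/2}-(n+1)^2. \tag{1}$$

By concavity, the stationary entropy of a classical model is at least one third of the left side of Eq. (1). Hence $C_X=2^{\Omega(n)}$ while $Q_X=O(n^2)$. In terms of the length $L$ of an input symbol, the two costs are $\Omega(L^{1/5})$ and $O(\log^2L)$.

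**The Hidden-Basis Process.** Put $N=2^n$ and $V=\{0,1\}^n$, and write $\hat X,\hat Y,\hat Z$ for the Pauli matrices. For $f:V\to\{\pm1\}$ let
$$|\psi_f\rangle=N^{-1/2}\sum_{v\in V}f(v)|v\rangle .$$
For $\theta\in\{0,1\}^n$, let $\{|z\rangle_\theta\}_{z\in V}$ be the product basis that uses the eigenbasis of $\hat Z$ where $\theta_l=0$ and of $\hat X$ where $\theta_l=1$. Set $p_{f,\theta}(z)=|\langle\psi_f|z\rangle_\theta|^2$.

We define the process through its model, which accepts three kinds of input.

- **STORE**$(a)$. The input is a list of tables $a_1,\dots,a_n:V\to\{0,1\}$. The model clears its memory and draws independent uniform $i_1,\dots,i_n\in V$. It keeps each $i_l$ and $\alpha_l=a_l(i_l)$, and outputs a blank.

- **LOAD**$(m,f)$, directly after a STORE. Here $m\in V$ is nonzero. Let $u_l$ be the lexicographically smaller of $i_l$ and $i_l\oplus m$. Let $b_l=0$ if $i_l=u_l$, and $b_l=1$ otherwise. The model outputs $u=(u_1,\dots,u_n)$. It keeps only $u$, $m$, and $n$ qubits in the state
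$$\tfrac{19}{20}E|\psi_f\rangle\langle\psi_f|E^\dagger+\tfrac1{20}\,I/N,\qquad E=\bigotimes_l\hat X^{\alpha_l}\hat Z^{\alpha_l\oplus b_l}. \tag{2}$$

- **READ**$(a)$, directly after such a LOAD. From the tables now supplied, the model computes
$$s_l=a_l(u_l),\qquad\theta_l=a_l(u_l)\oplus a_l(u_l\oplus m). \tag{3}$$
It measures its qubits in the basis $\theta$, outputs the outcome plus $s$ bitwise modulo 2, and clears its memory.

Any other input clears the memory and gives a blank. The input process $X$ consists of blocks STORE$(a)$, LOAD$(m,f)$, READ$(a)$, with $a,m,f$ uniform and independent. A uniformly random time offset makes it stationary.

The state in Eq. (2) is usually entangled, but the bits $b_l$ are never revealed and are not kept. Averaging over them removes all coherence in the basis $\theta$ given by Eq. (3) for the stored tables. Someone who knew $\theta$ could replace the qubits by one classical sample. Yet $\theta$ depends on the tables, which have already gone by, and on $m$, which has only just arrived. A small classical model does not know which basis to sample in, and cannot store enough about $f$ to postpone the choice.

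The basis is concealed by the hidden matching construction [8, 9]. We test the outputs with a truncated cross-entropy score, a type of score used for communication bounds in Ref. [20]. The new step is to make a hidden parity select the basis in which the memory decoheres.

**Removing Transient Entanglement.** The obvious circuit for LOAD prepares $|\psi_f\rangle$ and so passes through entangled states. This can be avoided by a general method. Let $\mathcal D$ be the channel that replaces every state by the maximally mixed state, and put $\Phi_\eta=(1-\eta)\Phi+\eta\mathcal D$.

**Theorem 2.** *For every channel $\Phi$ on $q$ qubits and every $0<\eta<1$, a finite circuit with $O(q)$ ancillary qubits at a time implements $\Phi_\eta$ exactly. This one circuit is unentangled on every input $\rho$ for which both $\rho$ and $\Phi(\rho)$ are separable.*

The circuit follows, approximately, the straight line from $\rho$ to $\Phi(\rho)$, through many weak interactions with slightly mixed ancillas. Each interaction is too weak to leave the separable set. Cubitt *et al.* combined weak coupling and noise in a related way to keep a mediating particle separable [21]. Theorem 2 places no bound on the number of gates.

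**Including the Environment.** Theorem 1 says nothing about correlations with discarded systems. Our second process removes this restriction. It is a weakly polarized version of the one-clean-qubit computer [22], whose separability follows as in Braunstein *et al.* [23].

Fix $n\ge1$ and $0<\epsilon\le2^{-n}$. The memory is $n$ qubits, initially in the product state $\sigma=(I+\epsilon\hat Z_1)/N$. An input either names a gate or is the symbol READ. A gate is the identity, Hadamard, $\pi/8$ or CNOT on specified qubits; it is applied, and the output is blank. On READ, all $n$ qubits are emitted and a fresh copy of $\sigma$ takes their place. An outside observer measures $\hat Z$ on the first emitted qubit to obtain $y=\pm1$.

For any model with a given initial state, let $W(T)$ be the least number of states of a classical model that reproduces its first $T$ outputs with error at most $1/2$ on every input sequence.

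**Theorem 3.** *This model has the following properties.*

1. *Global separability: For every input sequence, the joint state of all qubits ever used is at every instant a mixture of products of Pauli eigenstates. The mutual information between memory and past is at most $\epsilon^2$ bits.*
2. *Classical cost: For $T\ge4$, with an absolute implied constant,*
$$\log W(T)\ge(2^n-1)\big[\log T-O(\log(1/\epsilon)+\log\log T)\big]. \tag{4}$$
3. *Maximality: Every $n$-qubit model, entangled or not, has $\log W(T)\le(2^n-1)(\log T+3)$.*

For $\epsilon=2^{-n}$ and $T=2^{Cn}$ with $C$ a large constant, Eq. (4) gives $\Omega(n2^n)$ bits. As $T\to\infty$, the lower and upper bounds agree including the leading constant. Since $\epsilon$ is arbitrary, this happens with arbitrarily little discord between memory and past. Stored discord therefore places no limit on the advantage in memory size.

The signal here is exponentially faint, which is what defeats such states as a source of speed-up. It does not defeat a memory advantage, because the machine can repeat the experiment without keeping anything. Note that Theorem 3 concerns memory size over long times, whereas Theorem 1 concerns entropy and a constant error in three steps.

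**Where Entanglement Is Needed.** Theorem 1 uses mixed states and three time-steps. Both are necessary. The first statement below adapts the argument of Ref. [12].

**Proposition 4.** *Consider a $q$-qubit model with a fixed initial state, and let $0<\xi\le1/2$.*

1. *If all its memory states are pure product states, then $O(q\log(qT/\xi))$ bits simulate $T$ steps with error $\xi$.*
2. *If all its memory states are separable, then $O(q\log(q/\xi))$ bits simulate two steps with error $\xi$.*

Hidden matching is a two-step task that is solved with $n$ qubits and needs $\Omega(2^{n/2})$ bits [8]. It therefore needs $\Omega(2^{n/2}/n)$ separable qubits. Particular processes can thus require entanglement for their advantage.

**Future Directions.** We have not shown that one machine can combine the strengths of Theorems 1 and 3. Such a machine would have an exponential advantage over a few steps while staying separable together with its environment. It is also open whether concordance can be maintained within time-steps, and how many gates Theorem 2 requires. Our results concern memory, and do not settle the question of Ref. [12] about running time.

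## Discussion

Entanglement is not essential to the advantage of quantum transducers, even when that advantage is exponential. What must be present is a relation between memory states. If the states $\rho_{\overleftarrow z}$ all commute, dephasing in a common eigenbasis changes nothing and gives a classical hidden-state model of the same size and entropy. In the hidden-basis process each state is classically correlated, but different pasts require different bases.

The example also separates modelling from communication. Ref. [3] proposed viewing a model as a message sent from the past to the future. In the hidden-basis process, a sender who holds the whole past needs only $O(n^2)$ classical bits at any time: she sends $\theta$ and a sample of the memory. A classical transducer needs exponentially more, because it must compute each message from the previous one. The cost of maintaining a summary of the past can thus far exceed the length of the summary, and quantum theory can remove this cost without entanglement.

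## Methods

**Definitions.** We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For an operator, $\|\cdot\|$ is the operator norm. For a difference of channels it is the largest trace norm of its value on a state. The letters $P,Q$ denote Pauli strings, and $\omega_k=I/2^k$. Let $\mathcal S_k(\beta)$ be the set of $k$-qubit states $\beta\omega_k+(1-\beta)\tau$ with $\tau$ separable.

We use two standard facts. The first is a form of the separable ball [23].

**Lemma 5.** *If real coefficients satisfy $\sum_{P\ne I}|c_P|\le1$, then $2^{-k}(I+\sum_{P\neq I}c_PP)$ is a mixture of products of Pauli eigenstates. Consequently, a state within $4^{-k}\beta/2$ of $\mathcal S_k(\beta)$ in trace norm lies in $\mathcal S_k(\beta/2)$.*

*Proof.* The first operator is a mixture of $\omega_k$ and the states $(I\pm P)/2^k$, each diagonal in a product of Pauli eigenbases. For the second claim, let $\Delta$ be the traceless difference of the two states. Since $|\mathrm{Tr}(P\Delta)|\le\|\Delta\|_1$, the first claim applies to $\omega_k+2\Delta/\beta$. ∎

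The second is the level-two inequality in entropic form. For a distribution $\mu$ on functions $f:V\to\{\pm1\}$, put $\hat\mu(v,v')=\mathbb E_\mu[f(v)f(v')]$. Let $\Gamma(\mu)^2=\sum_{v<v'}\hat\mu(v,v')^2$.

**Lemma 6.** $\Gamma(\mu)\le5\,[1+N-H(\mu)]$.

*Proof.* Assume $\Gamma>0$ and let $h(f)=\Gamma^{-1}\sum_{v<v'}\hat\mu(v,v')f(v)f(v')$. Under the uniform distribution, $h$ has mean 0 and variance 1. Bonami's inequality for polynomials of degree two [24, Theorem 9.21] gives $\mathbb E|h|^k\le(k-1)^k$ for $k\ge2$. Hence
$$\mathbb E\,e^{h/6}\le1+\sum_{k\ge2}(e/6)^k<2.$$
The Gibbs variational principle now gives $\Gamma/6=\mathbb E_\mu h/6\le[N-H(\mu)]\ln2+\ln2$. Finally, $6\ln2<5$. ∎

**Proof of Theorem 2.** We first build an unentangled circuit for a channel close to $\Phi$, in parts **A** to **C**. Part **D** corrects the remaining error. Call $\rho$ *admissible* if $\rho$ and $\Phi(\rho)$ are separable. Fix
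$$\lambda=16^{-q}\eta/6,\qquad\lambda'=4^{-q}\lambda/4,\qquad\beta=\lambda\lambda'/2,\qquad k=q+1.$$

***A.** A path inside the separable set.* Add a flag qubit in state $|0\rangle$. With probability $\lambda'$, replace all $k$ qubits by a random basis state, and then discard all coins used. This gives
$$\tau=(1-\lambda')\,|0\rangle\langle0|\otimes\rho+\lambda'\omega_k .$$
Define a channel on the $k$ qubits by
$$\Psi(A)=|1\rangle\langle1|\otimes\big[\Phi_\lambda(A_{00})+A_{11}\big],$$
where $A_{00},A_{11}$ are the diagonal blocks with respect to the flag. Then $\Psi^2=\Psi$. Moreover $\Psi(\tau)=|1\rangle\langle1|\otimes\chi$ with $\|\chi-\Phi_\lambda(\rho)\|_1\le2\lambda'$. For admissible $\rho$ we have $\Phi_\lambda(\rho)\in\mathcal S_q(\lambda)$, so $\chi$ is separable by Lemma 5.

For $0<\gamma\le1/2$, put $\delta=\sin^2\gamma$ and $\Theta=(1-\delta)\,\mathrm{id}+\delta\Psi$. Let $R$ be the least integer with $(1-\delta)^R\le\lambda$. Then $(1-\delta)^R\ge\lambda/2$ and $R\delta\le1+\ln(1/\lambda)$. For admissible $\rho$ and $0\le j\le R$,
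$$\Theta^j(\tau)=(1-\delta)^j\tau+\big[1-(1-\delta)^j\big]\Psi(\tau)\ \in\ \mathcal S_k(\beta). \tag{5}$$

***B.** Weak interactions.* Choose at most $4^k$ Kraus operators $K_1,K_2,\dots$ for $\Psi$. With an ancilla of $h=2k+1$ qubits, define
$$J=\sum_{j\ge1}K_j\otimes|j\rangle\langle0|,\qquad G=J-J^\dagger.$$
We have $J^\dagger J=I\otimes|0\rangle\langle0|$ and $J^2=0$. Therefore $\|G\|=1$ and
$$e^{\gamma G}|\phi\rangle|0\rangle=\cos\gamma\,|\phi\rangle|0\rangle+\sin\gamma\,J|\phi\rangle|0\rangle .$$
Applying $e^{\gamma G}$ and discarding the ancilla thus implements $\Theta$ when the ancilla starts in $|0\rangle$.

If the ancilla starts in $\omega_h$, we obtain another channel $\Xi$. The partial trace of $G$ over the ancilla vanishes, so $\Xi-\mathrm{id}$ has no term linear in $\gamma$. Taylor's theorem gives $\|\Xi-\mathrm{id}\|\le2\gamma^2$, and hence $\|\Xi-\Theta\|\le4\gamma^2\le8\delta$.

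The circuit performs $R$ such rounds. Each uses a fresh ancilla in the state $(1-\kappa)|0\rangle\langle0|+\kappa\omega_h$, prepared with coins that are discarded before the interaction. By telescoping, the state after $j\le R$ rounds differs from $\Theta^j(\tau)$ in trace norm by at most
$$8\kappa\delta R\le8\kappa\,[1+\ln(1/\lambda)].$$
Choose $\kappa>0$ so that this is at most $4^{-k}\beta/2$. This choice does not depend on $\gamma$. By Eq. (5) and Lemma 5, every round on an admissible input then begins in $\mathcal S_{k+h}(\beta\kappa/2)$.

***C.** Two-qubit gates.* Let $r=4^{-(k+h)}\beta\kappa/8$. By Lemma 5, every unitary $U$ with $\|U-I\|<r$ maps $\mathcal S_{k+h}(\beta\kappa/2)$ to separable states. Let $\mathcal O$ be the connected component of $I$ in the open set of such $U\in SU(2^{k+h})$. Now fix $\gamma<r$, so that $e^{\gamma G}\in\mathcal O$.

We use the Chow–Rashevskii theorem [25]. Suppose that smooth vector fields on a connected manifold span every tangent space together with their iterated brackets. Then any two points are joined by finitely many segments of their integral curves, run forwards or backwards.

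Apply this on the manifold $\mathcal O$ to the fields $U\mapsto iPU$, where $P$ acts on one or two qubits. These generate the full Lie algebra [26]. We obtain a finite sequence of one- and two-qubit evolutions whose product is $e^{\gamma G}$ and whose accumulated unitary stays in $\mathcal O$ throughout. Each round is therefore unentangled on admissible inputs.

After the last round, discard the flag, and call the resulting channel $\Phi'$. On any input state, admissible or not, there are four errors. The mixed ancillas contribute at most $\lambda$, stopping at round $R$ at most $2\lambda$, the initial noise at most $\lambda$, and the use of $\Phi_\lambda$ at most $2\lambda$. Thus $\|\Phi'-\Phi\|\le6\lambda$.

***D.** Exactness.* Put $\mathcal R=\mathcal D+\frac{1-\eta}{\eta}(\Phi-\Phi')$, so that $\Phi_\eta=(1-\eta)\Phi'+\eta\mathcal R$. In the Pauli basis,
$$\mathcal R(\rho)=2^{-q}\Big[I+\sum_P\sum_{Q\ne I}c_{PQ}\,\mathrm{Tr}(P\rho)\,Q\Big],\qquad c_{PQ}=\tfrac{1-\eta}{\eta}\,\mathrm{Tr}\big[Q\,(\Phi-\Phi')(P/2^q)\big].$$
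Each $P/2^q$ is a state or half the difference of two states. Hence $|c_{PQ}|\le6\lambda/\eta=16^{-q}$, and $\sum|c_{PQ}|\le1$.

It follows that $\mathcal R$ can be implemented as follows. With probability $|c_{PQ}|$, measure $P$ one qubit at a time to get a sign $s$, and prepare $(I+s\,\mathrm{sgn}(c_{PQ})Q)/2^q$. With the remaining probability, prepare $\omega_q$. This uses only single-qubit operations and classical control, so it preserves separability. A coin that chooses between $\Phi'$ and $\mathcal R$ completes the circuit. ∎

**Proof of Theorem 1.** After STORE the memory holds $n(n+1)$ bits. After LOAD it holds $n^2+n$ bits and $n$ qubits. Two more bits record the stage, for a total of $n^2+2n+2$. The memory state depends only on the last two input-output pairs, so the process is stationary and has finitely many causal states.

*Concordance.* Only the state after a valid LOAD needs attention. Given the past, $a,m,f,u$ are fixed and $b$ is uniform. Define $s,\theta$ by Eq. (3) from the tables given to STORE. Let $\hat\sigma_l=\hat Z$ if $\theta_l=0$ and $\hat\sigma_l=\hat X$ if $\theta_l=1$.

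Since $\alpha_l=s_l\oplus b_l\theta_l$, the $l$th factor of $E$ equals $\hat Y^{s_l}\hat\sigma_l^{\,b_l}$ up to a phase. Averaging over $b_l$ dephases qubit $l$ in the eigenbasis of $\hat\sigma_l$, and $\hat Y$ exchanges the two basis states. The qubits are therefore in the state
$$\sum_z\Big[\tfrac{19}{20}\,p_{f,\theta}(z)+\tfrac1{20N}\Big]\,|z\oplus s\rangle_\theta\,{}_\theta\langle z\oplus s| . \tag{6}$$
The rest of the memory has a definite value, so the whole state is concordant.

*No entanglement.* STORE is classical, and READ uses only single-qubit operations. For LOAD, compute $u$ and $b$, write $(\alpha,b)$ into $2n$ qubits, and discard all bits except $u$, $m$ and the stage. Let $\Phi$ be the channel that measures these qubits and prepares $E|\psi_f\rangle\otimes|0\rangle^{\otimes n}$. It depends only on the current input.

Given the past and $u$, the input to $\Phi$ is diagonal. Its output is separable by the calculation leading to Eq. (6). Apply the circuit of Theorem 2 with $\eta=1/20$, and discard the last $n$ qubits. This produces Eq. (2) exactly, and the machine is unentangled throughout.

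*Exponential advantage.* Let $u$ and $z$ be the second and third outputs of a block. Replace any output outside $V^n$ or $V$, respectively, by zero; this cannot increase the error. With $\theta$ as in Eq. (3), define
$$F=Np_{f,\theta}(z),\qquad S=\min(F,4).$$
We show **A.** the true process has a mean score $S$ well above 1, **B.** a small classical model does not know $\theta$, and **C.** its mean score is then at most about 1.

***A.*** In the true process, $\theta$ is uniform and independent of $f$. By Eq. (6), with probability $19/20$ the output $z$ is drawn from $p_{f,\theta}$.

For fixed $z$ and $\theta$ we have $F=g^2$, where $g$ is a normalized sum of $2^{|\theta|}$ independent signs and $|\theta|$ is the Hamming weight. Thus $\mathbb Eg^4=3-2\cdot2^{-|\theta|}$ and $\mathbb Eg^6\le15$. Drawing $z$ from $p_{f,\theta}$ weights it by $g^2/N$, which gives $\mathbb EF=3-2(3/4)^n$ and $\mathbb EF^2\le15$. Since $S\ge F-F^2/16$ and $S\ge0$, the true mean score is at least $\frac{19}{20}\cdot\frac{33}{16}-2(3/4)^n$.

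An error of $1/5$ changes the mean of $S$ by at most $4/5$. The classical model must therefore achieve
$$\mathbb ES\ge1.15-2(3/4)^n. \tag{7}$$

***B.*** From now on, probabilities refer to the classical model. Its state before the block is independent of $(a,m,f)$, so the joint distribution factorizes as
$$P(a,M_1)\,P(m)\,P(f)\,P(u,M_2|M_1,m,f)\,P(z|M_2,a).$$
Put $\Lambda=(M_1,m,u,M_2)$. The factorization has two consequences: $a$ is independent of $\Lambda$ given $M_1$, and $f$ is independent of $(a,z)$ given $\Lambda$.

Let $\mu_l$ be the distribution of $(-1)^{a_l}$ given $(M_1,a_{<l})$. Given $(\Lambda,a_{<l})$, the mean of $(-1)^{\theta_l}$ is $\hat\mu_l(u_l,u_l\oplus m)$. However $u_l$ was chosen, the square of this mean is at most the sum of $\hat\mu_l(v,v')^2$ over the pairs $v<v'$ with $v\oplus v'=m$.

The shift $m$ is uniform on $N-1$ values and independent of $(M_1,a)$. Jensen's inequality and Lemma 6 give
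$$\mathbb E\,|\hat\mu_l(u_l,u_l\oplus m)|\le\frac{\mathbb E\,\Gamma(\mu_l)}{\sqrt{N-1}}\le\frac{5\,[1+I(a_l;M_1|a_{<l})]}{\sqrt{N-1}} .$$

Replace $\theta_n,\dots,\theta_1$ in turn by independent fair bits. Since $\theta_{<l}$ is a function of $(\Lambda,a_{<l})$, replacing $\theta_l$ changes the joint distribution with $\Lambda$ by at most half this bound. Let $\tilde\theta$ be uniform and independent of $\Lambda$. By the chain rule, the distance between $(\Lambda,\theta)$ and $(\Lambda,\tilde\theta)$ is at most
$$d=\frac{5\,[n+H(M_1)]}{2\sqrt{N-1}} . \tag{8}$$

***C.*** Let $\mu$ be the distribution of $f$ given $\Lambda$, and put $\bar\psi=\mathbb E_\mu|\psi_f\rangle\langle\psi_f|$. Let $\mathcal L_\theta$ be the set of non-identity Pauli strings that are diagonal in the basis $\theta$. Define
$$B(\Lambda,\theta)=\sum_{P\in\mathcal L_\theta}|\mathrm{Tr}(P\bar\psi)| .$$
The projector onto $|z\rangle_\theta$ is $(I+\sum_{P\in\mathcal L_\theta}\pm P)/N$, and $f$ is independent of $(\theta,z)$ given $\Lambda$. Hence $\mathbb E[S|\Lambda,\theta,z]\le1+\min(B,3)$. By Eq. (8),
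$$\mathbb ES\le1+3d+\mathbb E\,B(\Lambda,\tilde\theta).$$

A string containing $\hat Y$ never lies in $\mathcal L_{\tilde\theta}$. Any other string of weight $j\geq 1$ does so with probability $2^{-j}$. The squares of these probabilities sum to less than $(3/2)^n$. Also, the entries of $\bar\psi$ are $\hat\mu(v,v')/N$, so
$$\sum_{P\ne I}[\mathrm{Tr}(P\bar\psi)]^2=N\,\mathrm{Tr}(\bar\psi^2)-1=2\Gamma(\mu)^2/N .$$
The Cauchy–Schwarz inequality and Lemma 6 now give
$$\mathbb E\,B(\Lambda,\tilde\theta)\le5\sqrt2\,(3/4)^{n/2}\,[1+I(f;\Lambda)].$$
Here $I(f;\Lambda)=I(f;u,M_2|M_1,m)\le n^2+H(M_2)$. Since $(N-1)^{-1/2}\le(3/4)^{n/2}$ for $n\ge2$, we conclude that
$$\mathbb ES\le1+8\,(3/4)^{n/2}\,\big[H(M_1)+H(M_2)+n^2+n+1\big].$$
Comparison with Eq. (7) proves Eq. (1). ∎

**Proof of Theorem 3.** The lower bound rests on the following fact: limited knowledge of a random unitary cannot preserve the length of any traceless observable.

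**Lemma 7.** *Let $\mu$ be a distribution on $U(N)$, with $N$ even, whose density relative to Haar measure is at most $K$. For every traceless Hermitian $A$,*
$$\|\mathbb E_\mu\,UAU^\dagger\|_2^2\le\Big(1-\frac{K^{-1/(N-1)}}{16N^3}\Big)\|A\|_2^2 .$$

*Proof.* Take $\|A\|_2=1$ and work in an eigenbasis of $A$, with eigenvalues $\lambda_j$. Draw $U_1,U_2$ independently from $\mu$. Then $U'=U_2^\dagger U_1$ also has density at most $K$, and
$$1-\|\mathbb E_\mu\,UAU^\dagger\|_2^2=\tfrac12\,\mathbb E\,\|U'A-AU'\|_2^2=\tfrac12\,\mathbb E\sum_{j,k}|U'_{jk}|^2(\lambda_j-\lambda_k)^2 .$$
The eigenvalues span an interval of length at least $N^{-1/2}$, so two consecutive ones differ by at least $N^{-3/2}$. Let $\mathcal J$ be the smaller of the two index sets separated by this gap. The last expression is at least $\mathbb ED/(2N^3)$, where $D=\sum_{j\notin\mathcal J,\,k\in\mathcal J}|U'_{jk}|^2$.

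We claim that under Haar measure $\Pr[D\le t]\le\frac12(4t)^{N-1}$ for $0\le t\le1$. If $|\mathcal J|=1$, the probability equals $t^{N-1}$. Otherwise, fix two columns in $\mathcal J$ and $N/2$ rows outside it. The weight of a uniform unit vector in $\mathbb C^d$ on an $s$-dimensional subspace has the Beta$(s,d-s)$ distribution. It is therefore at most $t$ with probability at most $\binom{d-1}{s}t^s\le2^{d-1}t^s$.

For the first column, take $d=N$ and $s=N/2$. The second column is uniform in the orthogonal complement of the first. This complement meets the span of the chosen coordinates in dimension at least $N/2-1$, so take $d=N-1$ and $s=N/2-1$. The product of the two bounds is $2^{2N-3}t^{N-1}$, as claimed.

Now put $t=K^{-1/(N-1)}/4$. Under the distribution of $U'$ we have $\Pr[D\le t]\le1/2$. Hence $\mathbb ED\ge t/2$, which proves the lemma. ∎

*Global separability.* Each batch of $n$ qubits is at all times in a state $(I+\epsilon\,U\hat Z_1U^\dagger)/N$. Write $U\hat Z_1U^\dagger=\sum_{P\ne I}c_PP$. Then $\sum c_P^2=1$, so $\epsilon\sum|c_P|\le\epsilon N\le1$ and Lemma 5 applies. Different batches are independent, and the observer's measurement preserves mixtures of products of Pauli eigenstates.

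Every memory state has entropy $n-1+h_2(\frac{1+\epsilon}2)\ge n-\epsilon^2$, where $h_2$ is the binary entropy. The mutual information with the past is thus at most $\epsilon^2$.

*Classical cost.* Put $\nu=\epsilon/(2N^2)$ and $R=\lceil100/\nu^2\rceil$. By standard gate synthesis and the Solovay–Kitaev theorem [27], any $n$-qubit unitary can be approximated, up to a phase, within operator norm $\delta$ by $O(n^2N^2\log^4(nN/\delta))$ of our gates. Take $\delta=1/(4TN^2)$ and pad with identities to a common length $\ell\le\epsilon^{-O(1)}\log^4T$. Let $k=\lfloor T/(2R\ell)\rfloor$. If $k=0$, Eq. (4) is trivial. Otherwise $k\ge T/(4R\ell)$.

A *run* consists of the gate sequences for $k$ independent Haar unitaries $U_1,\dots,U_k$, followed by READ. We supply $R$ independent runs, which take at most $T$ steps. For each run put
$$U=U_k\cdots U_1,\qquad g=\mathrm{Tr}(\hat Z_1U\hat Z_1U^\dagger)/N\in[-1,1].$$
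All non-identity Pauli strings are unitarily conjugate, so Haar invariance gives $\mathbb Eg^2=1/(N^2-1)$. In the true process $y$ has mean $\epsilon\tilde g$, where $|\tilde g-g|\le2k\delta\le1/(2N^2)$. Hence $\mathbb E[yg]\ge\nu$.

Now take a classical model with $W$ states, and condition on everything before a given run. Let $w_j$ be its state after the gates for $U_j$. The sequence $w_0,\dots,w_k$ is a Markov chain, with transition probabilities $p_j(w_j|w_{j-1})$ obtained by averaging over $U_j$. Given this path, the $U_j$ are independent, and $U_j$ has density at most $1/p_j(w_j|w_{j-1})$.

Given $w_0,\dots,w_{j-1}$, this density bound is at most $2W$ with probability at least $1/2$. Averaging over unitary conjugations never increases $\|\cdot\|_2$. Applying Lemma 7 successively therefore gives
$$\mathbb E\,\big\|\mathbb E[U\hat Z_1U^\dagger\,|\,w_0,\dots,w_k]\big\|_2^2\le N(1-\zeta/2)^k,\qquad\zeta=\frac{(2W)^{-1/(N-1)}}{16N^3}.$$
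Given the path, $y$ is independent of $U$. By Cauchy–Schwarz, the conditional mean of $yg$ is at most $e^{-k\zeta/4}$.

Suppose that $e^{-k\zeta/4}\le\nu/4$, and test whether the average of $yg$ over the runs is at least $\nu/2$. In either model, the deviations of $yg$ from its conditional means are martingale differences with variance at most 1. By Chebyshev's inequality, the true process passes with probability at least $0.96$ and the classical model with probability at most $0.16$. The outputs depend on the $U_j$ only through the input sequence, so this contradicts an error of at most $1/2$ on every input sequence.

Therefore $k\zeta<4\ln(4/\nu)$, that is,
$$(2W)^{1/(N-1)}>\frac{T}{256\,R\,\ell\,N^3\ln(4/\nu)} .$$
The denominator is at most $\epsilon^{-O(1)}\log^4T$, which proves Eq. (4).

*Maximality.* Put $t=1/(2T)$. Choose a maximal set of pure states with pairwise infidelity $1-|\langle\phi|\phi'\rangle|^2$ greater than $t$. The square root of the infidelity is a metric, and its balls of radius $\sqrt t/2$ have measure $(t/4)^{N-1}$. The set therefore has at most $(8T)^{N-1}$ elements.

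By maximality, every pure state has infidelity at most $t$ with some element. For any Hermitian $A$ with $\|A\|\le1$, some element thus has $\langle\phi|A|\phi\rangle\ge\lambda_{\max}(A)-2t$. By the minimax theorem, every density matrix is within $2t$ in trace norm of a mixture of elements.

The classical model stores one element. On each input it samples the output of the quantum instrument, computes the new state, and samples an element from the mixture approximating that state. The initial state is treated in the same way. Each of these $T$ replacements changes the output distribution by at most $t$, for a total error of at most $1/2$. ∎

**Proof of Proposition 4.** Partition the pure product states of $q$ qubits into $(Cq/\delta)^{2q}$ cells of trace-distance diameter at most $\delta$, where $C$ is an absolute constant.

For the first claim, take $\delta=\xi/T$. In each cell that contains a reachable memory state, choose one as its representative. Successors of reachable states are reachable, so a classical model can store a representative, update it and round again. Each rounding adds error at most $\delta$.

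For the second claim, take $\delta=\xi$. The first input and output determine the memory state. The classical model samples a product state from a separable decomposition of it, and stores the cell of that sample. Generating the second output from any state in the cell gives error at most $\xi$. ∎
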